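# Empty Categories and the Collapse of Minimum-Volume Confidence Set Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-volume confidence sets (MVCs) for the multinomial parameter give an exact A/B test: two samples are declared different when their MVCs are disjoint. This paper asks how the verdict depends on *empty* categories, which belong to the model but occur in neither sample. Each empty category strictly raises the largest $p$-value that the two samples can share, unless that value is already one. The largest value is attained inside the simplex, so a single search replaces an exponential enumeration of faces. For a well-separated pair occupying $s$ categories, we determine to within $O(s)$ how many empty categories erase the significance. We then solve the worst case over all pairs. With $n$ samples per arm, every two MVCs at level $1-\alpha$ intersect once the number of categories passes
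$$\kappa^\star n-c_1Q^{-1}(\alpha)\sqrt n-c_2\log n+O(1),$$
and this threshold is sharp up to the $O(1)$ term. Here $Q$ is the Gaussian tail function, and $\kappa^\star\approx2.753$, $c_1\approx5.90$, $c_2\approx3.11$ are explicit in terms of the entropy and varentropy of the Poisson law. Beyond the threshold, no data can be significant.

## I. Introduction

Confidence sets for categorical data are a basic tool for comparing two treatments, and they matter most when samples are scarce. The list of categories is usually fixed before any data arrive. When it enumerates products, error codes or words, much of it may never be observed.

Ordering outcomes by their probability and inverting the resulting exact test goes back to Sterne [2]. Chafaï and Concordet [3] developed the construction for the multinomial, and left open its behavior when categories far outnumber samples. Malloy, Tripathy and Nowak [4] proved that it minimizes average volume. Resin [5] accelerated the computation of the $p$-value and established its chi-square limit at a fixed interior parameter. Lin et al. studied the geometry of these *minimum-volume confidence sets* (MVCs) in [6], and gave a certified algorithm for deciding whether two of them intersect in [1]. When $z$ categories are empty in both samples, that algorithm is run on $2^z$ faces of the simplex.

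This paper asks whether those categories can change the verdict, and how many of them it takes. The likelihood suggests that they are irrelevant, since it decreases when mass is moved onto them [7]. The exact $p$-value behaves differently.

For example, take $n=6$ and $\alpha=0.05$. The outcomes $(6,0)$ and $(0,6)$ have disjoint MVCs, because the smaller of their two $p$-values never exceeds $1/32$. Now add one empty category and take $\boldsymbol p=(60,60,1)/121$. No outcome that uses the new category is more likely than $(6,0,0)$ or $(0,6,0)$. Both $p$-values therefore equal $1-\frac{31}{32}(\frac{120}{121})^6\approx0.078$, and the MVCs intersect.

We give three results. Theorem 1 holds for every sample size and shows that all proper faces are redundant. Theorem 2 counts the empty categories needed to overturn a given significant difference. Theorem 3 locates, to within an additive constant, the number of categories at which every pair of MVCs intersects. This describes, for the intersection problem, the regime left open in [3].

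The effect of sparse cells on chi-square statistics has long been studied [8], [9]. Normal limits for multinomial sums by conditioning Poisson variables are due to Morris [10] and Holst [11], and the Poisson entropy is analyzed in [12]. Expansions in entropy and varentropy follow Strassen [13]. Our converse trades a quadratic loss in the mean against a linear change in the variance, as in channel coding [13], [14]. The new steps are the optimization of the exact $p$-value over the whole simplex and the extremal problem over all pairs of outcomes.

## II. Notation and Basic Definitions

An *outcome* is a vector $r\in\mathbb N^k$ with $\sum_ir_i=n$, and there are $m=\binom{n+k-1}{k-1}$ of them. For $\boldsymbol p$ in the probability simplex $\Delta_k$, write $\mathbb P_{\boldsymbol p}(r)$ for the multinomial probability of $r$. Logarithms are natural.

Fix $\alpha\in(0,1)$ and put $t_\alpha=Q^{-1}(\alpha)$, where $Q$ is the standard Gaussian tail function. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $\alpha$ unless stated otherwise.

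**Definition 1** ($p$-value and MVC). For an outcome $x$,
$$\rho_x(\boldsymbol p)=\sum_{r:\ \mathbb P_{\boldsymbol p}(r)\le \mathbb P_{\boldsymbol p}(x)}\mathbb P_{\boldsymbol p}(r),\qquad \mathcal C^\star_\alpha(x)=\{\boldsymbol p\in\Delta_k:\rho_x(\boldsymbol p)\ge\alpha\}.$$

The outcomes in this sum form the *tail*. Bounding each term gives $\rho_x(\boldsymbol p)\le m\,\mathbb P_{\boldsymbol p}(x)$, as in [1, Lemma 2]. The function $\rho_x$ is upper semicontinuous, since $1-\rho_x$ is the sum of the lower semicontinuous functions $\mathbb P_{\boldsymbol p}(r)\mathbf 1\{\mathbb P_{\boldsymbol p}(r)>\mathbb P_{\boldsymbol p}(x)\}$.

## III. Empty-Category Problem

Let $a$ and $b$ be the outcomes of the two arms, each from $n$ samples. Category $i$ is *occupied* if $a_i+b_i>0$ and *empty* otherwise. We list the $s$ occupied categories first. We keep their counts fixed and vary the number $z=k-s$ of empty categories.

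**Definition 2** (Breakdown number). Let
$$M_z=\max_{\boldsymbol p\in\Delta_{s+z}}\min\{\rho_a(\boldsymbol p),\rho_b(\boldsymbol p)\}.$$
The *breakdown number* of the pair is $Z_\alpha=\min\{z\ge0:M_z\ge\alpha\}$.

The maximum is attained by semicontinuity. It is positive, as the choice $\boldsymbol p=(a+b)/2n$ shows. The two MVCs intersect exactly when $M_z\ge\alpha$.

## IV. Reduction to a Single Search

### A. Leaving a face

**Lemma 1** (Mass on an empty category). *Suppose $x_i=0$ and $\boldsymbol q\in\Delta_k$ has $q_i=0$. Put $\boldsymbol p(t)=(1-t)\boldsymbol q+t\boldsymbol e_i$. If $nt\le\mathbb P_{\boldsymbol p(t)}(x)$, then*
$$1-\rho_x(\boldsymbol p(t))=(1-t)^n\big(1-\rho_x(\boldsymbol q)\big).$$

*Proof.* An outcome with $r_i\ge1$ has probability at most $nt$, so it lies in the tail. The probabilities of all other outcomes are multiplied by the common factor $(1-t)^n$, which preserves their order. ∎

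### B. Redundancy of the faces

**Theorem 1** (Interior witnesses). *For every pair of outcomes and every $z\ge0$:*

- *Some maximizer in Definition 2 has $p_i\ge M_z/(mn)$ for all $i$. If $M_z<1$, every maximizer does.*
- *$M_{z+1}\ge M_z$, with strict inequality unless $M_z=1$.*

*Proof.* The maximizers form a compact set, and each satisfies $\mathbb P_{\boldsymbol p}(a),\mathbb P_{\boldsymbol p}(b)\ge M_z/m$. If $i$ is occupied, one of these probabilities is at most $np_i$, which gives the bound.

Suppose $i$ is empty and $np_i<M_z/m$. Then $\boldsymbol p$ lies on a path as in Lemma 1, and the hypothesis of the lemma holds for both outcomes at $t=p_i$ and slightly beyond. Raising $t$ strictly increases each $p$-value that is below one and preserves each that equals one. If $M_z<1$, this contradicts maximality.

If $M_z=1$, the same move produces another maximizer, so some maximizer has all coordinates positive. Choose one with the largest product $\prod_jp_j$. The function $t(1-t)^{k-1}$ increases for $t<1/k$, and $1/(mn)\le1/k$. This maximizer therefore satisfies the bound.

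Finally, $\Delta_k$ is a face of $\Delta_{k+1}$ on which the $p$-values are unchanged, so $M_{z+1}\ge M_z$. Equality would place a maximizer on that face, which forces $M_{z+1}=1$. ∎

Algorithm 1 of [1] searches a compact domain $\mathcal W$ in the log-odds coordinates $\log(p_i/p_k)$, with a margin $\tau\in(0,\alpha)$. The likelihood superlevel sets used there to construct $\mathcal W$ are unbounded when a category is empty. Theorem 1 supplies a domain for all cases.

**Corollary 1.** *One run of the $k$-category version of that algorithm on*
$$\mathcal W=\Big[-\log\tfrac{mn}{\alpha-\tau},\ \log\tfrac{mn}{\alpha-\tau}\Big]^{k-1}$$
*is sound for the closed simplex, whatever the pattern of zero counts.*

*Proof.* An INTERSECT output exhibits a witness. A DISJOINT output certifies $\min\{\rho_a,\rho_b\}<\alpha-\tau$ on $\mathcal W$. This is impossible if $M_z\ge\alpha-\tau$, because $\mathcal W$ then contains a maximizer. ∎

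## V. Breakdown Number of a Given Pair

By Theorem 1, we may restrict attention to parameters with positive coordinates.

### A. Poisson coordinates

For $N\sim\mathrm{Poisson}(\lambda)$ with mass function $\pi_\lambda$, define
$$\iota_\lambda(j)=-\log\pi_\lambda(j),\qquad H(\lambda)=\mathbb E\,\iota_\lambda(N),\qquad V(\lambda)=\operatorname{Var}\iota_\lambda(N).$$
We have $\iota_\lambda(j)=D(j,\lambda)+h(j)$, where
$$D(j,\lambda)=j\log(j/\lambda)-j+\lambda,\qquad h(j)=\log(j!\,e^j/j^j),\qquad h(0)=0.$$
Stirling's bounds give $\frac12\log(1+j)\le h(j)\le1+\frac12\log j$ for $j\ge1$.

**Lemma 2** (Poisson estimates). *Uniformly in $\lambda>0$ and $j\in\mathbb N$:*

(a) *$H''(\lambda)\le-e^{-\lambda}/\lambda$ and $H'(\lambda)\ge\max\{-\log\lambda,\ 1/(2\lambda+\frac23)\}$. Also $\operatorname{Cov}(\iota_\lambda(N),N)=\lambda H'(\lambda)\le1$.*

(b) *$H(\lambda)=\frac12\log(1+\lambda)+O(1)$ and $\iota_\lambda(j)\ge H(\lambda)-C$. For $|\theta|\le\frac18$, $\mathbb E\,e^{\theta(\iota_\lambda(N)-H(\lambda))}\le e^{C\theta^2}$.*

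(c) *$|h(j)-H(\lambda)|\le C+\log\big(1+\sqrt{D(j,\lambda)}\big)$.*

The proof is in Appendix A.

Given $\boldsymbol p$, call $\lambda_i=np_i$ the *rates*. A multinomial vector $Y$ has the law of independent variables $N_i\sim\mathrm{Poisson}(\lambda_i)$ conditioned on $\sum_iN_i=n$. In particular, $\mathbb P_{\boldsymbol p}(r)=\prod_i\pi_{\lambda_i}(r_i)/\pi_n(n)$. Put $U_i=\iota_{\lambda_i}(Y_i)-H(\lambda_i)$. Then
$$\rho_x(\boldsymbol p)=\mathbb P\Big(\sum_{i=1}^kU_i\ge-G_x\Big),\qquad G_x=\sum_{i=1}^k\big[H(\lambda_i)-\iota_{\lambda_i}(x_i)\big].\tag{1}$$
We write $\mathbb P^\circ$ for probabilities computed with the unconditioned $N_i$ in place of the $Y_i$.

### B. Normal approximation of the $p$-value

**Lemma 3** (Removing the conditioning). *Let $I$ be a set of categories with total rate $\nu>0$, and let $E$ be an event determined by the other categories. For $|\theta|\le\frac18$,*
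$$\mathbb E\big[e^{\theta\sum_{i\in I}U_i}\mathbf 1_E\big]\le C\sqrt{|I|\,n/\nu}\;e^{C\theta^2|I|}\,\mathbb P^\circ(E).$$

*Proof.* Write the left side as a Poisson expectation with the factor $\mathbf 1\{\sum N_i=n\}/\pi_n(n)$, and note that $1/\pi_n(n)\le e\sqrt n$. Integrate first over a category of $I$ with rate $\lambda\ge\nu/|I|$. Only one value $j$ contributes. By Lemma 2(b), its contribution is
$$e^{-H(\lambda)}e^{-(1-\theta)(\iota_\lambda(j)-H(\lambda))}\le C\sqrt{|I|/\nu}.$$
The remaining coordinates are independent, and Lemma 2(b) applies to each of those in $I$. ∎

Call the rates *regular* if the following hold:

- $\sum_{i\le s}\lambda_i\ge n/3$;
- at least half of the empty categories have rate in $[0.1,1]$;
- $\sum_{i>s}\lambda_i^{3/2}\le2z$.

Define
$$\sigma^2=\sum_{i>s}V(\lambda_i)-\frac1n\Big(\sum_{i>s}\lambda_iH'(\lambda_i)\Big)^2.\tag{2}$$

**Proposition 1** (Membership up to a bounded margin). *Suppose $C\le z\le3n$ and the rates are regular. For $x\in\{a,b\}$,*
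$$G_x+t_\alpha\sigma\ge\tfrac s{400}+C\ \Longrightarrow\ \rho_x(\boldsymbol p)\ge\alpha,$$
$$G_x+t_\alpha\sigma\le-\tfrac s{400}-C\ \Longrightarrow\ \rho_x(\boldsymbol p)<\alpha.$$

The proof, in Appendix B, treats the empty categories by a Berry–Esseen bound and the occupied ones by Lemma 3.

### C. The best use of the empty categories

Giving rate $\lambda$ to each of $\kappa n$ empty categories adds entropy $\kappa nH(\lambda)$. It also multiplies both likelihoods by $(1-\kappa\lambda)^n$. The best trade is described by
$$\Phi(\kappa)=\max_\lambda\big\{\kappa H(\lambda)+\log(1-\kappa\lambda)\big\}.$$

By Lemma 2(a), the equation $(1-\kappa\ell)H'(\ell)=1$ has a unique positive solution $\ell=\ell(\kappa)$ for each $\kappa\ge0$. It is smooth and decreasing in $\kappa$, and it attains the maximum. Put
$$\gamma=1-\kappa\ell,\qquad v(\kappa)=V(\ell)-\kappa\ell^2H'(\ell)^2.$$
Then $\Phi(0)=0$, and $\Phi'(\kappa)=H(\ell)-\ell H'(\ell)$ is positive and decreasing. Also $v>0$, since $V(\ell)\ge\ell H'(\ell)^2$ by Cauchy–Schwarz and $\kappa\ell<1$.

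Let $\kappa^\star$ solve $\Phi(\kappa^\star)=\log2$. The series in Appendix D give the following values. They also show that $\ell\in[0.15,0.51]$ and $\gamma\ge\frac12$ for $0\le\kappa\le3$.

| $\kappa$ | $\ell$ | $\gamma$ | $\Phi'$ | $v$ |
|---|---|---|---|---|
| $0$ | $0.5049$ | $1$ | $0.4277$ | $0.547$ |
| $\kappa^\star\approx2.7532$ | $0.1704$ | $0.5309$ | $0.1608$ | $0.327$ |

The data enter through one convex program on the occupied categories. Define the *separation*
$$S=\min_{\mu_i>0,\ \sum_{i\le s}\mu_i=n}\ \max_{x\in\{a,b\}}\ \sum_{i\le s}\big[\iota_{\mu_i}(x_i)-H(\mu_i)\big].\tag{3}$$
We compare it with
$$F(z)=n\Phi(z/n)+t_\alpha\sqrt{z\,v(z/n)}.$$

**Proposition 2** (Intersection criterion). *Suppose $\max\{s,C\}\le z\le3n$. If $S\le F(z)-Cs$, the MVCs intersect. If $S\ge F(z)+Cs$, they are disjoint.*

*Proof.* Take $\ell$, $\gamma$ and $v$ at $\kappa=z/n$. Write the occupied rates as $\lambda_i=g\mu_i$, where $\sum_{i\le s}\mu_i=n$ and $g=1-\frac1n\sum_{i>s}\lambda_i$. Define
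$$L=n\Phi(\kappa)-\sum_{i>s}H(\lambda_i)-n\log g.$$
Since $\sum_{i\le k}\iota_{\lambda_i}(x_i)=\sum_{i\le s}\iota_{\mu_i}(x_i)-n\log g$, we have
$$G_x=n\Phi(\kappa)-L-\sum_{i\le s}\big[\iota_{\mu_i}(x_i)-H(\mu_i)\big]-\sum_{i\le s}\big[H(\mu_i)-H(g\mu_i)\big].\tag{4}$$
The last sum lies in $[0,s\log(1/g)]$, because $0\le\lambda H'(\lambda)\le1$.

For intersection, give every empty category rate $\ell$ and take $\mu$ optimal in (3). These rates are regular, with $L=0$, $g=\gamma\ge\frac12$ and $\sigma^2=zv$. Hence $G_x+t_\alpha\sigma\ge F(z)-S-s\log2$ for both outcomes, and Proposition 1 applies.

For disjointness, consider arbitrary rates. By (4), some $x\in\{a,b\}$ satisfies
$$G_x\le n\Phi(\kappa)-L-S.\tag{5}$$
We show that $\rho_x<\alpha$. Since $n\log(\gamma/g)\ge n(1-g/\gamma)=H'(\ell)\sum_{i>s}(\lambda_i-\ell)$,
$$L\ge\sum_{i>s}\big[H(\ell)+H'(\ell)(\lambda_i-\ell)-H(\lambda_i)\big]\ge c\sum_{i>s}\min\{|\lambda_i-\ell|,|\lambda_i-\ell|^2\}.\tag{6}$$
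The last step uses $H''\le-c$ on $(0,2]$ and concavity beyond that interval.

Suppose first that $L\le z^{3/5}$. By (6) and Cauchy–Schwarz,
$$d:=\sum_{i>s}|\lambda_i-\ell|\le C\sqrt{zL}\le Cz^{4/5}.$$
This gives the first two regularity conditions for large $z$. By (6), the empty rates exceeding $\ell+1$ sum to at most $CL$. So $\sum_{i>s}\lambda_i^{3/2}\le1.51^{3/2}z+(CL)^{3/2}\le2z$, which is the third condition.

The functions $V(\lambda)$ and $\lambda H'(\lambda)$ are bounded and smooth on $(0,\infty)$. Each therefore differs from its value at $\ell$ by at most $C|\lambda-\ell|$. It follows that $|\sigma^2-zv|\le Cd$, and so $|\sigma-\sqrt{zv}|\le C\sqrt L$. Now (5) gives
$$G_x+t_\alpha\sigma\le F(z)-S-L+C\sqrt L\le F(z)-S+C,$$
and Proposition 1 applies.

Suppose instead that $L>z^{3/5}$. Then (5) and $S\ge F(z)$ give $-G_x\ge L-C\sqrt z\ge L/2$. Apply Lemma 3 to all $k\le2z$ categories with $\theta=z^{-1/2}$. By (1) and Markov's inequality, $\rho_x\le C\sqrt z\exp(-z^{1/10}/2)$, which is below $\alpha$ for large $z$. ∎

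### D. Sharp count

**Theorem 2** (Breakdown number). *For every $n$ and every pair with $S\ge Cs$,*
$$Z_\alpha=n\kappa-t_\alpha\frac{\sqrt{n\kappa\,v(\kappa)}}{\Phi'(\kappa)}+O(s),\qquad\text{where }\Phi(\kappa)=S/n.$$

*Proof.* Take $\mu=(a+b)/2$ in (3). Then $x_i\le2\mu_i$, so $\sum_iD(x_i,\mu_i)\le n\log2$ and $h(x_i)\le H(\mu_i)+O(1)$. Thus $S\le n\log2+O(s)$. When $S/s$ is large, it follows that $\kappa\le2.9$ and that $n\kappa$ is comparable to $S$.

Let $z^\star$ be the sum of the two main terms in the statement. Since $z^\star-n\kappa=O(\sqrt S)$, Taylor expansion gives $F(z^\star)=S+O(1)$. Moreover,
$$F'(z)=\Phi'(z/n)+O(z^{-1/2})\ge c\qquad(C\le z\le3n).\tag{7}$$
Apply Proposition 2 at integers near $z^\star\pm C's$, with $C'$ a large constant. These lie in its range when $S/s$ is large enough. Monotonicity of $M_z$ finishes the proof. ∎

### E. Comparison with chi-square sets

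Let
$$T=\min_{\boldsymbol q}\max_{x\in\{a,b\}}n\,\mathrm{KL}(x/n\,\|\,\boldsymbol q).$$
This quantity ignores empty categories. The Wilks sets with $k-1$ degrees of freedom intersect exactly when $2T$ is at most the chi-square critical value. For fixed $s$ and $T\to\infty$, they therefore break down at $z\sim2T$.

Now fix $s$, and let implied constants depend on it. By Lemma 2(c), the sum in (3) equals $D_x+O(\log(2+D_x))$, where $D_x=n\,\mathrm{KL}(x/n\,\|\,\mu/n)$. Hence $S=T+O(\log(2+T))$. If $T\to\infty$ and $T=o(n)$, Theorem 2 gives
$$Z_\alpha\sim T/\Phi'(0)\approx2.338\,T.$$
In this regime an empty category acts on the exact test like $2\Phi'(0)\approx0.855$ degrees of freedom.

Since $\Phi(\kappa)\le\Phi'(0)\kappa<\kappa/2$, every pair with sufficiently large $T$ has a range of $z$ in which its Wilks sets intersect while its MVCs are disjoint. This reverses the disagreement shown in [1, Fig. 1].

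## VI. Extension to All Pairs

A general pair may occupy up to $2n$ categories, and the error in Theorem 2 is then too large. We show that spreading the data over more categories cannot delay breakdown by more than a constant.

### A. A witness for every pair

**Lemma 4** (Uniform witness). *Suppose $\kappa=k/n$ is sufficiently close to $\kappa^\star$. For every pair of outcomes on $k$ categories, there are rates equal to $\ell(\kappa)$ on all empty categories such that*
$$\min\{G_a,G_b\}\ge n\Phi(\kappa)-n\log2+\tfrac12\log n+\tfrac s{200}-C.$$

The witness mixes the uniform distribution with a distribution on the occupied categories. The minimax theorem reduces its existence to an inequality for a single category, which is proved in Appendix C.

### B. The collapse threshold

**Theorem 3** (Collapse of the intersection test). *Let*
$$k^\star=\kappa^\star n-\frac{\sqrt{\kappa^\star v(\kappa^\star)}}{\Phi'(\kappa^\star)}\,t_\alpha\sqrt n-\frac{\log n}{2\Phi'(\kappa^\star)}.$$
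*There is a constant $C$ such that, for all $n\ge C$:*

- *If $k\ge k^\star+C$, every two MVCs on $k$ categories intersect.*
- *If $2\le k\le k^\star-C$, the MVCs of $(n,0,0,\dots,0)$ and $(0,n,0,\dots,0)$ are disjoint.*

*Proof.* Put $S^\star=n\log2-\frac12\log n$. Taylor expansion gives $F(k^\star)=S^\star+O(1)$.

For the pair in the second claim, the program (3) is convex and symmetric, so $\mu=(n/2,n/2)$ is optimal. Hence
$$S=n\log2+h(n)-2H(n/2)=S^\star+O(1).$$
Theorem 2 gives $Z_\alpha=k^\star+O(1)$, which proves the second claim.

For the first claim, take $k=\lceil k^\star+C'\rceil$ and an arbitrary pair. Since $s\le2n$, we have $0.7n\le z\le3n$ for large $n$. The rates of Lemma 4 are regular, because the empty categories have total rate at most $k\ell\le n/2$.

By (2), $\sigma^2=kv(k/n)+O(s)$, so $\sigma=\sqrt{kv(k/n)}+O(s/\sqrt n)$. For large $n$, both outcomes therefore satisfy
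$$G_x+t_\alpha\sigma\ge F(k)-S^\star+\tfrac s{400}-C.$$
By (7), a large constant $C'$ makes Proposition 1 apply to both.

A pair on more than $k$ categories still occupies at most $2n<k$ of them. It is covered by the monotonicity in Theorem 1. ∎

This collapse is not forced by the coverage requirement. The Dvoretzky–Kiefer–Wolfowitz confidence bands [16] separate the extremal pair for every $k$ as soon as $n>2\log(2/\alpha)$.

## VII. Summary

Empty categories weaken the MVC intersection test monotonically, and the best witness can always be taken inside the simplex. This removes the need to enumerate faces. The number of empty categories that overturns a given result follows from one convex program and the Poisson entropy. In the worst case, the test can reject only while the number of categories is below about $2.753n$, and that threshold is determined up to an additive constant.

Theorems 2 and 3 concern fixed $\alpha$ and equal sample sizes, and we have not made their error constants explicit. We do not know whether two samples concentrated on different categories are exactly the last to intersect for every $n$.

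## Appendix

### A. Detailed Proof of Lemma 2

We use the Poisson identities
$$\tfrac{d}{d\lambda}\mathbb Ef(N)=\mathbb E[f(N+1)-f(N)]=\tfrac1\lambda\operatorname{Cov}(f(N),N).$$
Since $H(\lambda)=\lambda-\lambda\log\lambda+\mathbb E\log N!$, they give
$$H'(\lambda)=\mathbb E\log\frac{N+1}\lambda,\qquad H''(\lambda)\le-\frac1\lambda+\mathbb E\frac1{N+1}=-\frac{e^{-\lambda}}\lambda.$$
They also give the covariance formula, because $\iota_\lambda(j+1)-\iota_\lambda(j)=\log((j+1)/\lambda)$. The inequality $N\ge0$ and Jensen's inequality yield $-\log\lambda\le H'(\lambda)\le\log(1+1/\lambda)$.

Size-biasing gives $\lambda H'(\lambda)=\mathbb E\,D(N,\lambda)$. Put $\Delta=N-\lambda$, so that $\mathbb E\Delta^2=\mathbb E\Delta^3=\lambda$. The standard bound $(1+u)\log(1+u)-u\ge u^2/(2+\frac23u)$ for $u\ge-1$, followed by Cauchy–Schwarz, gives
$$\lambda H'(\lambda)\ge\mathbb E\frac{\Delta^2}{2\lambda+\frac23\Delta}\ge\frac{(\mathbb E\Delta^2)^2}{\mathbb E[\Delta^2(2\lambda+\frac23\Delta)]}=\frac{\lambda}{2\lambda+\frac23}.$$
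This proves (a).

Write $D=D(j,\lambda)$. We have $D\ge(\sqrt j-\sqrt\lambda)^2\ge(\sqrt{1+j}-\sqrt{1+\lambda})^2$. Together with Stirling's bounds, this gives
$$\big|h(j)-\tfrac12\log(1+\lambda)\big|\le1+\log(1+\sqrt D).$$
Consequently,
$$-2\le\iota_\lambda(j)-\tfrac12\log(1+\lambda)\le2+2D.$$
The Chernoff bound gives $\mathbb P(D(N,\lambda)\ge t)\le2e^{-t}$. Thus $H(\lambda)=\frac12\log(1+\lambda)+O(1)$, and $\mathbb E\,e^{|\iota_\lambda(N)-H(\lambda)|/4}$ is uniformly bounded. Parts (b) and (c) follow. ∎

### B. Detailed Proof of Proposition 1

We use the following theorem of Bentkus [15]. Let $\zeta_i$ be independent centered vectors in $\mathbb R^2$ whose sum has invertible covariance $\Sigma$. On every convex set, the law of the sum differs from $\mathcal N(0,\Sigma)$ by at most an absolute constant times $\sum_i\mathbb E\|\Sigma^{-1/2}\zeta_i\|^3$.

Put $W=\sum_{i>s}U_i$, $X=\sum_{i\le s}U_i$ and $J=\sum_{i>s}(Y_i-\lambda_i)$. Let $\nu=\sum_{i\le s}\lambda_i$, so that $n/3\le\nu\le n$.

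We first treat the empty categories. Under $\mathbb P^\circ$, the pair $(W,J)$ is a sum of independent centered vectors. The function $\iota_\lambda$ is not affine, so the covariance of each vector is positive definite, uniformly for $\lambda\in[0.1,1]$. Regularity gives $\Sigma\succeq czI$. The third absolute moments sum to at most $C\sum_{i>s}(1+\lambda_i^{3/2})\le Cz$. Bentkus's error is therefore $O(z^{-1/2})$. In particular,
$$\mathbb P^\circ(W\in I)\le C/\sqrt z\quad\text{for every interval $I$ of length one}.\tag{8}$$

Relative to $\mathbb P^\circ$, the true law of the empty counts has density
$$\frac{\pi_\nu(\nu-J)}{\pi_n(n)}=\sqrt{n/\nu}\;e^{-J^2/2\nu}+O(n^{-1/2}),$$
uniformly in $J$. This is the Poisson local limit theorem, whose uniform error is $O(1/\nu)$. The main term is a mixture of indicators of intervals in $J$, with total weight at most $\sqrt3$. Applying Bentkus's theorem to rectangles, we may thus compute $\mathbb P(W\ge t)$ with $(W,J)$ Gaussian, at a cost of $O(z^{-1/2})$.

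For the Gaussian pair, $\operatorname{Var}J=n-\nu$. The weight $\sqrt{n/\nu}\,e^{-J^2/2\nu}$ is then exactly the density for conditioning on $J+J'=0$, where $J'\sim\mathcal N(0,\nu)$ is independent. Under this conditioning, $W$ is centered Gaussian with variance $\operatorname{Var}W-\operatorname{Cov}(W,J)^2/n=\sigma^2$. Cauchy–Schwarz gives $\sigma^2\ge(\nu/n)\operatorname{Var}W$, so $cz\le\sigma^2\le Cz$. We conclude that
$$\sup_t\big|\mathbb P(W\ge t)-Q(t/\sigma)\big|\le C/\sqrt z.\tag{9}$$

We next treat the occupied categories. Put $\eta=1/400$ and apply Lemma 3 to them with $\pm\theta$. Choose the constant $\theta>0$ so small that $\sqrt s\,e^{C\theta^2s-\theta\eta s}$ is bounded in $s$. With (8), we obtain
$$\mathbb P(|X|\ge\eta s+j,\ W\in I)\le Ce^{-\theta j}/\sqrt z$$
for every integer $j\ge0$ and every unit interval $I$.

Suppose $X+W\ge t$ but $W<t-\eta s$. For some $j\ge0$ we then have $W\in[t-\eta s-j-1,\,t-\eta s-j)$ and $X\ge\eta s+j$. Summing over $j$ bounds the probability of this event by $C/\sqrt z$. The event that $X+W<t$ but $W\ge t+\eta s$ is bounded in the same way.

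Combining these bounds with (1) and (9),
$$Q\Big(\frac{-G_x+\eta s}{\sigma}\Big)-\frac C{\sqrt z}\le\rho_x(\boldsymbol p)\le Q\Big(\frac{-G_x-\eta s}{\sigma}\Big)+\frac C{\sqrt z}.$$
Both implications follow, because $Q'(t_\alpha)<0$ and $\sigma$ is comparable to $\sqrt z$. ∎

### C. Detailed Proof of Lemma 4

By Appendix D, we may assume $\ell\in[0.170,0.171]$ and $\gamma\in[0.530,0.532]$. Consider rates $\lambda_i=\ell+\xi_i$, where $\xi\ge0$ is supported on the occupied categories and $\sum_i\xi_i=\gamma n$. These rates sum to $n$, and
$$G_x=\sum_i\big[H(\lambda_i)+x_i\log(\lambda_i/x_i)-h(x_i)\big]$$
is concave in $\xi$. By the minimax theorem, it suffices to find, for each $w\in[0,1]$, a $\xi$ for which $wG_a+(1-w)G_b$ satisfies the claimed bound. By symmetry, take $w=\frac12+y$ with $0\le y\le\frac12$.

*Reduction to one category.* Choose $\xi_i=\gamma(wa_i+(1-w)b_i)$, and define
$$\psi(u)=H(\ell+\gamma u)-H(\ell)+u\log\Big(1+\frac{\ell}{\gamma u}\Big),$$
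$$\mathcal E(u,u')=u\log\frac{u+u'}u+u'\log\frac{u+u'}{u'}.$$
The function $\psi$ is concave and increasing, with $\psi(0)=0$. The function $\mathcal E$ is nonnegative, homogeneous of degree one, and nondecreasing in each argument. Pinsker's inequality gives
$$\delta:=\log2-\mathcal E(w,1-w)\ge2y^2.$$
Expanding the logarithms and using $n=\sum_i(3a_i+b_i)/4$, we obtain the identity
$$wG_a+(1-w)G_b=n\Phi(\kappa)-n\log2+\sum_{i\le s}R(a_i,b_i).$$
Here, for scalar counts $a,b$ and $u=wa+(1-w)b$,
$$R(a,b)=\psi(u)+\mathcal E(wa,(1-w)b)-wh(a)-(1-w)h(b)+\delta\,\frac{3a+b}4.$$

We claim that, for all $(a,b)\ne(0,0)$,
$$R(a,b)\ge\tfrac1{100},\tag{10}$$
$$R(a,b)\ge\tfrac14\log(1+a)+\tfrac14\log(1+b)-C.\tag{11}$$
Given these, apply (11) to a category with the largest count in each arm, once only if the two coincide. Both counts are at least $n/s$. Apply (10) to the other categories. Then
$$\sum_{i\le s}R(a_i,b_i)\ge\tfrac12\log\tfrac ns+\tfrac{s-2}{100}-C\ge\tfrac12\log n+\tfrac s{200}-C,$$
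which proves the lemma.

*Bounds on $\psi$.* Since $\ell+\frac13<\gamma$, Lemma 2(a) gives $\psi'(u)\ge\gamma H'(\ell+\gamma u)\ge1/(2+2u)$. Also,
$$\psi(\tfrac12)\ge H(0.435)-H(0.171)+\tfrac12\log\big(1+\tfrac{0.340}{0.532}\big)>0.62.$$
Therefore $\psi(u)\ge\frac12\log(1+u)$ for $u\ge0$, and
$$\psi(u)\ge0.62+\tfrac12\log\tfrac{2(1+u)}3\qquad(u\ge\tfrac12).\tag{12}$$

*Proof of (10).* Suppose first that $a,b\ge1$. Then $u\ge1$, and Jensen's inequality gives $wh(a)+(1-w)h(b)\le1+\frac12\log u$. The $\mathcal E$ term is at least $\log2-\delta$, and the last term of $R$ is at least $\delta$. By (12),
$$R\ge0.62+\tfrac12\log\tfrac23+\log2-1>0.1.$$

Otherwise exactly one count is positive. Call it $j$ and put $f_j(t)=\psi(tj)-t\,h(j)$. This function is concave on $[0,1]$, with $f_j(0)=0$. By (12),
$$f_j(\tfrac12)\ge0.12+\tfrac14\log\frac{(2+j)^2}{9j}\ge0.12+\tfrac14\log\tfrac89>0.09,$$
$$f_j(1)\ge-0.38+\tfrac12\log\frac{2(1+j)}{3j}\ge0.09-0.34\sqrt j.$$
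To check the last inequality, note that its left side is at least $-0.237$, $-0.38$ and $-0.439$ for $j=1,2,3$, and at least $-0.583$ for every $j$.

If $b=0$, concavity on $[\frac12,1]$ gives
$$R=f_j(\tfrac12+y)+\tfrac34\delta j\ge0.09-0.68\,y\sqrt j+1.5\,y^2j\ge0.09-\tfrac{0.68^2}{6}>0.01.$$
If $a=0$, concavity on $[0,\frac12]$ gives
$$R=f_j(\tfrac12-y)+\tfrac14\delta j\ge0.09-0.18y+\tfrac12y^2>0.07.$$

*Proof of (11).* If $y\ge\frac14$, then $\delta\ge\frac18$. Hence
$$R\ge\frac{a+b}{32}-1-\tfrac12\log(1+a+b),$$
which suffices.

If $y<\frac14$, put $j=\max\{a,b\}$ and $j'=\min\{a,b\}$. Then $u\ge j/4$, so $\psi(u)\ge\frac12\log(1+j)-\log2$. The weight on $h(j)$ is at most $\frac12+y$. The $\mathcal E$ term is at least $j'\mathcal E(w,1-w)\ge j'/2$, and the last term of $R$ is at least $y^2j/2$. Consequently,
$$R\ge\tfrac14\log(1+j)+\tfrac12\big[j'-\log(1+j')\big]+\tfrac12\big[y^2j-y\log(1+j)\big]-C.$$
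The first bracket is at least $\frac12\log(1+j')-C$. The second is at least $-\log^2(1+j)/(4j)\ge-\frac14$. This proves (11). ∎

### D. Numerical values

The values of $H$ and $H'$ used in the proofs come from the series
$$H(\lambda)=\lambda-\lambda\log\lambda+e^{-\lambda}\sum_{j\ge2}\frac{\lambda^j\log j!}{j!},\qquad H'(\lambda)=-\log\lambda+e^{-\lambda}\sum_{j\ge1}\frac{\lambda^j\log(j+1)}{j!}.$$
For $\lambda\le0.51$, the terms with $j\ge8$ contribute less than $2\cdot10^{-6}$ to either series. We parametrize by $\ell$, using $\gamma=1/H'(\ell)$ and $\kappa=(1-\gamma)/\ell$.

| $\ell$ | $H(\ell)$ | $H'(\ell)$ | $\gamma$ | $\kappa$ | $\Phi(\kappa)$ |
|---|---|---|---|---|---|
| $0.170$ | $0.48102$ | $1.88577$ | $0.5303$ | $2.7630$ | $0.6947$ |
| $0.171$ | $0.48290$ | $1.88055$ | $0.5318$ | $2.7383$ | $0.6907$ |

Since $\log2\approx0.6931$, these two rows bracket $\kappa^\star$ and give the ranges assumed in Appendix C. That appendix also uses $H(0.435)\approx0.85897$.

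Finally, $H'(0.15)\approx1.998$, which corresponds to $\kappa\approx3.33$, and $H'(0.51)\approx0.993$. These give $\ell\in[0.15,0.51]$ and $\gamma\ge\frac12$ for $0\le\kappa\le3$.
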